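# Multi-Robot Information Gathering with Unknown Lengthscales: Tight Regret Rates for Separable Gaussian Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robots that monitor a spatiotemporal field plan with lengthscales that they must learn from their own samples. We determine the cost of this coupling over $K$ steps, as regret in clarity against the best non-myopic plan for the true parameters. The environment consists of convex regions in dimension at least two, each holding at least one robot and carrying an independent separable Gaussian field. Temporal correlation is exponential. The spatial kernel is any known scale mixture of Gaussians, the noise level is known, and the variances and both lengthscales are unknown within a compact box. The answer depends on whether the field is mean-square differentiable in space. If it is not, optimal monitoring plans necessarily reveal all the parameters. Refitting and replanning, with no exploration, then has worst-case regret $O(\sqrt K)$ and regret $O(\log K)$ on average over the parameters. If it is, monitoring can favor parking the robots, which hides the spatial lengthscale. The rates become $K^{2/3}/(\log K)^{1/3}$ and $\sqrt{K/\log K}$, and are attained by exploring only after extreme readings. For every kernel, both applicable rates have matching lower bounds in planar environments with at most three robots, three of the four bounds using a reassignment cost. The algorithms assume an exact planner for known parameters.

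## I. Introduction

Robot teams that estimate wind, temperature or gas concentration usually model the field as a Gaussian Process (GP) and sample where the model predicts the largest benefit. In a **non-uniform spatiotemporal environment**, each region has its own spatial and temporal lengthscales. These determine where the robots should sample, and the samples determine how well the lengthscales can be learned.

Naveed, Lee and Panagou [1] pose this problem with *clarity* [2] as the objective, and handle the coupling in two phases. Pairs of robots first estimate the spatial lengthscales, which are then frozen. The team is afterwards reallocated as the temporal lengthscales are learned. Assuming a Lipschitz condition and a concentration inequality, they bound the regret of the second phase, in one-step clarity gains, by $O(\sqrt{K\log K})$. The cost of the full problem is left open, as is the need for the first phase.

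The conflict between prediction and covariance estimation is well known in spatial design [3], [4], where it is handled by compound criteria, most recently for spatiotemporal fields [5]. Krause and Guestrin [6] bound the length of an exploration phase for a static field, and Hoang et al. [7] approximate the Bayes-optimal policy. Recent guarantees for informative path planning assume known hyperparameters and leave the online problem to future work [8]. Binois et al. [9] give a criterion for when repeating a sample is the best next step. To our knowledge, none of this work determines regret rates for persistent monitoring with unknown lengthscales.

We determine these rates for the field model of [1], with a general spatial kernel. Under Assumptions 1 and 2 below, they are as follows.

| Spatial kernel | Worst-case regret | Average regret | Exploration |
|---|---|---|---|
| **Rough** (e.g., Matérn $\nu\le1$) | $\sqrt K$ | $\log K$ | not needed |
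| **Smooth** (e.g., Matérn $\nu>1$, squared exponential) | $K^{2/3}/(\log K)^{1/3}$ | $\sqrt{K/\log K}$ | needed in some environments |

Each entry is an upper bound in every environment and, for every kernel in its row, a lower bound in some environment.

Uninformative optimal actions are known to raise regret in pricing [10], adaptive control [11] and partial monitoring [12]. Greedy learning is known to succeed when the data are assumed diverse enough [13]. Our main step is to decide from the kernel which situation can arise. In a rough field, moving a repeated sample gains more by decorrelation than it loses by position, so optimal plans never stand still. In a smooth field with a long lengthscale, the comparison is reversed.

**Notation.** We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. Positive constants $c,C$ may change between lines. They may depend on the environment, but not on the horizon, the plan or the true parameter. Throughout, $K\ge2$.

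## II. Preliminaries

### A. Clarity

A scalar Gaussian belief with variance $P$ has clarity $q=1/(1+P)$ [2]. This function is decreasing, convex and 1-Lipschitz for $P\geq0$.

### B. Spatiotemporal Gaussian Process Modeling

**Assumption 1.** The regions $D_1,\dots,D_M\subset\mathbb R^d$, $d\ge2$, are compact and convex, with disjoint nonempty interiors and connected union. They carry independent centered Gaussian fields with
$$\operatorname{Cov}\big(f_j(k,p),f_j(l,p')\big)=s_j\,a_j^{|k-l|}\,\kappa_{\lambda_j}(p-p'),\qquad \kappa_\lambda(z)=\kappa(|z|/\lambda),$$
where
$$\kappa(r)=\int e^{-\eta r^2}\,dF(\eta)$$
for a known probability measure $F$ on $(0,\infty)$. Readings have independent $\mathcal N(0,\sigma^2)$ noise with known $\sigma>0$. The parameter $\theta=(s_j,a_j,\lambda_j)_{j\le M}$ lies in a known compact box $\Theta=\prod_j\Theta_j$, on which $s_j,\lambda_j>0$ and $0<a_j<1$.

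Here $\lambda_j$ is the spatial lengthscale and $-1/\log a_j$ is the temporal one. Some coordinates may be known, in which case they are omitted from $\theta$. The kernel class contains the Matérn, powered exponential and rational quadratic families.

Fix a region and drop its index. Sample $\alpha$ has time $t_\alpha$, position $x_\alpha$ and reading $y_\alpha$. For the samples taken up to time $k$, put
$$\Sigma_{\alpha\beta}=sa^{|t_\alpha-t_\beta|}\kappa_\lambda(x_\alpha-x_\beta)+\sigma^2\mathbf 1_{\alpha=\beta},\qquad b_\alpha=sa^{k-t_\alpha}\kappa_\lambda(p-x_\alpha),\qquad w=\Sigma^{-1}b.$$
The posterior of $f(k,p)$ has mean $m_k(p)=w^\top y$ and variance
$$P_k(p)=\min_{\tilde w}\big(s-2\tilde w^\top b+\tilde w^\top\Sigma\tilde w\big),\tag{1}$$
with the minimum attained at $w$. These formulas remain valid when positions are chosen adaptively. Write $q_k=1/(1+P_k)$.

### C. Variograms

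The normalized variogram is $\gamma=1-\kappa$. By monotone convergence, $\gamma(r)/r^2\to\int\eta\,dF$ as $r\to0$.

**Definition 1.** The kernel is *smooth* if this limit is finite, and *rough* otherwise.

Smoothness is equivalent to mean-square differentiability in space. For the Matérn kernel of order $\nu$, $\eta$ is a multiple of the reciprocal of a Gamma$(\nu)$ variable, so the kernel is rough exactly when $\nu\le1$. The Matérn-1/2 kernel of [1] is rough.

## III. Problem Motivation & Formulation

### A. Overall Problem

A *plan* gives each of $N\ge M$ interchangeable robots, at each step, a region and a sampling position in that region.

**Assumption 2.** Every region has at least one robot at every step. Each change of region by a robot costs $\mu\ge0$. Motion is either unconstrained ($v=\infty$) or limited to distance $v>0$ per step. In the latter case, a robot's changes of region are at least three steps apart.

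The coverage constraint and the assignment cost follow [1]. An *environment* consists of the regions, $\kappa,\sigma,\Theta,N,\mu$ and $v$. For a plan $u$ of length $n$, define
$$J(u;\theta)=\sum_{k=1}^n\sum_j\int_{D_j}q_{j,k}(p)\,dp-\mu\cdot\#\{\text{changes of region}\},$$
$$V_n(\theta)=\max_uJ(u;\theta),\qquad \mathcal L(u;\theta)=V_n(\theta)-J(u;\theta).$$
Maximizers exist by compactness and are selected measurably. Posterior variances do not depend on readings, so an oracle that knows $\theta$ gains nothing by adapting.

**Overall Problem.** A policy, possibly randomized, chooses each step's assignments and positions from earlier readings. It then reports a map $\hat f_k$. Its reward is $J$ with $P_k$ replaced by the true conditional mean-square error $P_k+(\hat f_k-m_k)^2$. Its regret $R_K(\theta)$ is $V_K(\theta)$ minus its expected reward. The aim is to minimize
$$R_K^{\max}=\sup_{\theta\in\Theta}R_K(\theta)\qquad\text{or}\qquad R_K^{\rm avg}=\frac1{|\Theta|}\int_\Theta R_K(\theta)\,d\theta .$$

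A policy therefore pays for a miscalibrated map as well as for poor positions. If $u$ is the executed plan, then
$$0\le\mathbb E_\theta\mathcal L(u;\theta)\le R_K(\theta)\le\mathbb E_\theta\mathcal L(u;\theta)+\sum_{k\le K}\mathbb E_\theta\!\int(\hat f_k-m_k)^2dp.\tag{2}$$

### B. Main Result and Method Overview

**Theorem 1.** *Let Assumptions 1 and 2 hold.*

*(a) If $\kappa$ is rough, Algorithm 1, which has no exploration step, satisfies*
$$R_K^{\max}\le C\sqrt K,\qquad R_K^{\rm avg}\le C\log K.$$

*(b) If $\kappa$ is smooth, Algorithm 2 with the two budgets in (9) satisfies, respectively,*
$$R_K^{\max}\le CK^{2/3}(\log K)^{-1/3},\qquad R_K^{\rm avg}\le C\sqrt{K/\log K}.$$

*(c) Fix any $\kappa,s,a,\sigma,v$ and either of the two rates stated for $\kappa$. There is a planar environment, with only the spatial lengthscales unknown, in which every policy has regret of that kind at least $c$ times that rate for all large $K$. For the smooth average rate, it has one region and one robot. Otherwise it has two regions, three robots and a sufficiently large fixed $\mu$.*

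Sections IV and V prove the two structural results behind the theorem and give the algorithms. Section VI derives the rates.

We use two elementary lemmas, proved in the Appendix. Call a matrix *local* if its entries are at most $C\rho^{|t_\alpha-t_\beta|}$ in absolute value, and a vector *local* if its entries are at most $C\rho^{k-t_\alpha}$. Here $\rho<1$ exceeds every admissible $a$. Products of local objects are local after increasing $\rho$. We do this finitely often and keep the same letter.

**Lemma 1.** *The following hold uniformly over plans and over a slightly enlarged parameter box.*

*(a) $\Sigma^{-1}$ and $w$ are local, with constants independent of $\lambda$. The first two $\theta$-derivatives of $\Sigma,b,w$ are local, and those of $P_k$ are bounded.*

*(b) Deleting the samples taken before time $k-l$ changes $P_k$ by at most $C\rho^l$.*

*(c) Under any policy, $\sup_p|m_k(p)|$ and $\Xi_k=\sum_{t_\alpha\le k}\rho^{k-t_\alpha}|y_\alpha|$ have tails bounded by $Ce^{-cz^2}$.*

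**Lemma 2.** *There is a constant $L$ such that any plan can be joined to any other through $L$ intermediate steps, after relabeling robots. Whenever the concatenation $uu'$ is a plan,*
$$|J(uu')-J(u)-J(u')|\le C,\qquad|\mathcal L(uu')-\mathcal L(u)-\mathcal L(u')|\le C.$$
*Also $|V_{n+n'}-V_n-V_{n'}|\le C$. The bound for $J$ holds for each region's clarity sum with a constant independent of $\mu$.*

## IV. Rough Fields: Monitoring Reveals the Lengthscales

If all samples in a region are taken at one point, we say that the robots are *parked*. The law of their readings then does not depend on $\lambda$. In a rough field, optimal plans stay uniformly away from this situation.

**Theorem 2.** *Let Assumptions 1 and 2 hold with $\kappa$ rough. There are $\epsilon>0$ and an integer $B_0$ with the following property. Every plan that is optimal for some $\theta\in\Theta$ has, in each region and each window of $B_0$ consecutive steps, two samples at distance at least $\epsilon$.*

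*Proof.* We move one sample of a parked design by a distance $\delta$. Decorrelation gains order $\gamma(\delta/\lambda)$, while a suitable direction loses only order $\delta^2$. We then transfer this gain to nearly parked windows.

*Step 1: the gain.* Suppose all samples in $D$ are at $x$, with between $1$ and $N$ samples at each time of an interval containing $-1$ and $0$. Let $\bar w^k$ be the weights for predicting $f(k,x)$. They come from the scalar Kalman recursion
$$m_l=(1-g_l)\,a\,m_{l-1}+g_l\bar y_l,$$
where $\bar y_l$ is the mean reading at time $l$. The prediction variance lies in $[s(1-a^2),s]$, so $c\le g_l\le1-c$. Hence
$$\bar w^k_\alpha>0\ \text{ for all }\alpha,\qquad\bar w_\alpha^k\ge c\ \text{ if }t_\alpha\in\{k-1,k\}.\tag{3}$$
The weights for predicting $f(k,p)$ are $\kappa_\lambda(p-x)\bar w^k$.

Move one time-$0$ sample, labeled $\circ$, to a point $x'$ with $|x'-x|=\delta$. Denote the new variances and clarities by primes. Using the old weights in (1) gives, for $k\ge0$,
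$$\begin{aligned}P_k(p)-P_k'(p)\ge{}&2sa^k\bar w_\circ^k\,\kappa_\lambda(p-x)\big[\kappa_\lambda(p-x')-\kappa_\lambda(p-x)\big]\\&+2\gamma(\delta/\lambda)\,\kappa_\lambda(p-x)^2\,\bar w_\circ^k\sum_{\alpha\ne\circ}sa^{|t_\alpha|}\bar w_\alpha^k .\end{aligned}$$
By convexity, $q_k'-q_k\ge q_k^2(P_k-P_k')$. By (3), the second line above is nonnegative, and it is at least $c\gamma(\delta/\lambda)$ when $k=0$. Therefore
$$\sum_{k\ge0}\int_D(q_k'-q_k)\,dp\ge c\gamma(\delta/\lambda)+\Psi(x')-\Psi(x),\tag{4}$$
where
$$\Psi(z)=\int_D\omega(p)\kappa_\lambda(p-z)\,dp,\qquad\omega(p)=2s\kappa_\lambda(p-x)\sum_{k\ge0}a^k\bar w^k_\circ q_k(p)^2\in[0,C].$$

*Step 2: the direction.* The Hessian of $z\mapsto\int_D\omega(p)e^{-\eta|p-z|^2/\lambda^2}dp$ has norm at most $C\min(\eta,\eta^{1-d/2})$. This is bounded because $d\ge2$. Integrating against $F$ gives $\|\nabla^2\Psi\|\le C$.

With $e_p=(p-x)/|p-x|$,
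$$\nabla\Psi(x)=\int_D\omega(p)\,\lambda^{-1}\big|\kappa'(|p-x|/\lambda)\big|\,e_p\,dp.$$
Take $\delta\le\frac12\min(1,v,\operatorname{diam}D)$. Since $|\kappa'(r)|\le C/r$, the part of this integral over $|p-x|<\delta$ has norm at most $C\delta^{d-1}\le C\delta$. The remaining part is a nonnegative combination of the vectors $e_p$ with $p\in D$ and $|p-x|\ge\delta$. It therefore has nonnegative inner product with at least one of them.

For that $p$, let $x'=x+\delta e_p$. Then $x'\in D$ by convexity, and $\Psi(x')-\Psi(x)\ge-C\delta^2$. Since $\kappa$ is rough, we can fix $\delta$ so that (4) is at least some constant $3G>0$, uniformly in $\theta$, $x$ and the parked design.

*Step 3: nearly parked windows.* Suppose a plan's samples in $D$ are within $\epsilon\le v/2$ of each other during $B_0=2l+3$ steps, where $l\ge1$. Mark a sample within one step of the middle of this window. If $v<\infty$, Assumption 2 lets us choose it so that its robot is also in $D$ at the preceding and following steps. Call its time $0$ and its position $x$. Moving it by $\delta$ within $D$ is admissible and changes no assignment.

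Consider the gain from this move. By Lemma 1(b), the terms with $k>l$ sum to $O(\rho^l)$. Deleting the samples before time $-l$ changes the sum of the other terms by $O(\rho^l)$. Fix $l$ so that these errors total at most $G$.

For this $l$ there are finitely many patterns of sample counts. For each pattern, the truncated gain is uniformly continuous in the positions and in $\theta$. So for small $\epsilon$ it is within $G$ of the gain for the design parked at $x$. Choosing $x'$ as in Step 2 for that design increases $J$ by at least $G$. The plan was therefore not optimal. ∎

This suggests simply following the plan that is optimal for the current estimate.

**Algorithm 1 (refit and replan).** Start from any $\hat\theta\in\Theta$. For epochs $n=2,4,8,\dots$:

1. Compute a plan of length $n$ that is optimal for $\hat\theta$.
2. Join it in $L$ steps and execute it. Throughout, report the GP mean computed with $\hat\theta$.
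3. In each region, let $y$ be the readings from these $n$ steps, and set
$$\hat\theta_j\in\arg\min_{\vartheta\in\Theta_j}\|yy^\top-\Sigma(\vartheta)\|_F .\tag{5}$$

## V. Smooth Fields: Parking and Triggered Probes

Consider $r$ robots in a single region $D$, with $s,a,\sigma$ fixed. If they are parked at $x$, then $s-P_k(x)$ converges to a constant $\zeta_r$. This constant comes from the scalar filter with noise variance $\sigma^2/r$, so it is independent of $x$ and $\lambda$, and $0<\zeta_1<\zeta_2<\dots<s$. The reward per step converges to
$$h_r(x;\lambda)=\int_D\frac{dp}{1+s-\zeta_r\kappa_\lambda(p-x)^2}.\tag{6}$$

**Theorem 3.** *Let $\kappa$ be smooth, and fix $D,s,a,\sigma,r$. There is $\lambda_0$ such that for $\lambda\ge\lambda_0$ the function $h_r(\cdot\,;\lambda)$ is strongly concave on $D$. If $x_r(\lambda)$ is its maximizer, every $n$-step plan for $r$ robots in $D$ satisfies*
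$$J(u;\lambda)\le n\,h_r(x_r(\lambda);\lambda)-c\sum_\alpha|x_\alpha-x_r(\lambda)|^2+C.\tag{7}$$
*Parking at $x_r(\lambda)$ earns at least $nh_r(x_r(\lambda);\lambda)-C$. The constants are uniform on compact subsets of $[\lambda_0,\infty)$.*

*Proof.* We show that $J$ is strongly concave in all positions jointly. Symmetry under time shifts then forces the maximizer to be parked. The speed limit can be ignored, since parked plans satisfy it.

*Step 1: concavity.* In this step, constants are independent of $\lambda\ge1$. The function $\kappa(|\cdot|)$ is $C^2$, with Hessian $-\chi I$ at the origin, where $\chi=2\int\eta\,dF$. So, uniformly on $D-D$ as $\lambda\to\infty$,
$$\kappa_\lambda=1+O(\lambda^{-2}),\qquad\nabla\kappa_\lambda=O(\lambda^{-2}),\qquad\nabla^2\kappa_\lambda=-\lambda^{-2}(\chi I+o(1)).$$
Move each $x_\alpha$ with constant velocity $\xi_\alpha$, and denote derivatives along this motion by dots. Differentiating (1) gives
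$$\dot P=-2w^\top\dot b+w^\top\dot\Sigma w,$$
$$\ddot P=-2w^\top\ddot b+w^\top\ddot\Sigma w-2(\dot b-\dot\Sigma w)^\top\Sigma^{-1}(\dot b-\dot\Sigma w).$$
Let $Q_k=\sum_{t_\alpha\le k}\rho^{k-t_\alpha}|\xi_\alpha|^2$. We have
$$|\dot b_\alpha|\le C\lambda^{-2}a^{k-t_\alpha}|\xi_\alpha|,\qquad|\dot\Sigma_{\alpha\beta}|\le C\lambda^{-2}a^{|t_\alpha-t_\beta|}(|\xi_\alpha|+|\xi_\beta|).$$
Since $w$ is local, it follows that $|\dot b|^2+|\dot\Sigma w|^2+\dot P^2\le C\lambda^{-4}Q_k$.

Let $b^0,\Sigma^0,w^0$ be obtained by replacing $\kappa_\lambda$ with $1$. Then
$$w-w^0=\Sigma^{-1}\big[(b-b^0)-(\Sigma-\Sigma^0)w^0\big]$$
is $\lambda^{-2}$ times a local vector. Consequently, uniformly in $k$, $p$ and the plan,
$$\begin{aligned}\frac{\lambda^2}\chi\ddot P&=2\sum_\alpha w^0_\alpha b^0_\alpha|\xi_\alpha|^2-\sum_{\alpha,\beta}w^0_\alpha w^0_\beta\Sigma^0_{\alpha\beta}|\xi_\alpha-\xi_\beta|^2+o(1)Q_k\\&=2\sum_{\alpha,\beta}w^0_\alpha w^0_\beta\Sigma^0_{\alpha\beta}\langle\xi_\alpha,\xi_\beta\rangle+o(1)Q_k\\&\ge c\sum_{t_\alpha=k}|\xi_\alpha|^2-o(1)Q_k .\end{aligned}\tag{8}$$
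The second line uses $\Sigma^0w^0=b^0$. The third uses $\Sigma^0\succeq\sigma^2I$ and (3), since $w^0=\bar w^k$.

Now $\ddot q=-q^2\ddot P+2q^3\dot P^2$ and $\sum_kQ_k\le C\sum_\alpha|\xi_\alpha|^2$. Summing over $k$ and integrating over $p$ gives
$$\ddot J\le-c\lambda^{-2}\sum_\alpha|\xi_\alpha|^2$$
for all $\lambda\ge\lambda_0$, with $\lambda_0$ independent of $n$.

*Step 2: symmetry.* Let $u^l$ denote $u$ repeated $l$ times, and put $\bar J(u)=\lim_lJ(u^l)/l$. By Lemma 2, the limit exists, satisfies $|\bar J-J|\le C$, and is invariant under cyclic shifts of time. It is also invariant under permutations of robots, and it inherits the strong concavity of Step 1.

The unique maximizer of $\bar J$ on $D^{rn}$ shares these symmetries, so it is parked. On parked plans, $\bar J=nh_r$. Strong concavity at the maximizer now gives all the claims. ∎

Information about $\lambda$ must therefore be bought by moving. A move costs the same whatever the current reading, but a large reading makes the move more informative. The same effect makes extreme covariates valuable in regression [14].

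**Algorithm 2 (triggered probes).** Run Algorithm 1 with the following changes. Put $\delta_0=\frac12\min(v,\min_j\operatorname{diam}D_j)$, and use one of the budgets
$$E_n=\big\lceil n^{2/3}(\log n)^{-1/3}\big\rceil\qquad\text{or}\qquad E_n=\big\lceil\sqrt{n/\log n}\,\big\rceil .\tag{9}$$

1. Let $\ell=\lceil n^{1/10}\rceil+L+4$. The *checkpoints* are the plan times $\ell,2\ell,\dots$ up to $n-\ell$. For each checkpoint and region, designate in advance a planned position $x$ and a point $x'$ of that region with $|x-x'|=\delta_0$.
2. A region *triggers* if its designated reading $y_0$ is at least $\tau=\sigma\sqrt{(\log n)/10}$ and it has triggered fewer than $E_n$ times in this epoch.
3. After a trigger, the designated robot takes readings $y_1,y_2,y_3$ at $x,x,x'$ in the next three steps. Robots that are not probing hold their positions. The team then rejoins the plan in $L$ steps, skipping the part it missed.
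4. If region $j$ completes $E_n$ probes, let $\hat\varphi$ be the average of $(y_1,y_2,y_3)/y_0$ over them. In place of (5), choose $\hat\theta_j\in\Theta_j$ to minimize $|\varphi(\hat\theta_j)-\hat\varphi|$, where
$$\varphi(s,a,\lambda)=\frac s{s+\sigma^2}\big(a,\ a^2,\ a^3\kappa(\delta_0/\lambda)\big).$$
Otherwise keep the old estimate.

## VI. Theoretical Guarantees

### A. Convergence of the Parameter Estimates

**Lemma 3.** *For rough $\kappa$, the estimate at the end of epoch $n$ of Algorithm 1 satisfies $\mathbb E_\theta|\hat\theta-\theta|^4\le Cn^{-2}$ for all $\theta\in\Theta$.*

*Proof.* We show that every block of bounded length identifies the parameters, and then bound the noise in (5). Work in one region.

*Step 1: identification.* Compare two parameters $\vartheta,\theta$. Let $\Delta_s,\Delta_a,\Delta_\lambda$ be their differences in $\log s$, $\log a$ and $\lambda$. At time lag $l$ and distance $r$, the logarithms of the two field covariances differ by $\Delta_s+l\Delta_a+H(r)$, where $H(0)=0$. Since $\kappa'<0$ on $(0,\infty)$, there are constants $0<c_1\le c_2$ such that, for $r\le\operatorname{diam}D$,
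$$|H(r)|\le c_2|\Delta_\lambda|,\qquad|H(r)|\ge c_1|\Delta_\lambda|\ \text{ if }r\ge\epsilon.$$

Take a block of $B=1+\lceil2B_0c_2/c_1\rceil$ steps. Let $\mathcal E$ be the largest absolute entry of $\Sigma(\vartheta)-\Sigma(\theta)$ within the block. Field covariances in the block are bounded below, so their logarithms differ by at most $C\mathcal E$. Apply this to a diagonal entry, to the pair given by Theorem 2, and to a pair with lag $B-1$:
$$|\Delta_s|\le C\mathcal E,\qquad c_1|\Delta_\lambda|\le C\mathcal E+B_0|\Delta_a|,\qquad(B-1)|\Delta_a|\le C\mathcal E+c_2|\Delta_\lambda|.$$
By the choice of $B$, these imply $|\vartheta-\theta|\le C\mathcal E$. Summing over disjoint blocks gives, for $n\ge B$,
$$\|\Sigma(\vartheta)-\Sigma(\theta)\|_F^2\ge cn|\vartheta-\theta|^2.\tag{10}$$
Smaller $n$ are covered by the boundedness of $\Theta$.

*Step 2: noise.* Let $U(\vartheta)=y^\top\Sigma(\vartheta)y-\operatorname{tr}[\Sigma(\vartheta)\Sigma(\theta)]$. Minimality in (5) gives
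$$\|\Sigma(\hat\theta)-\Sigma(\theta)\|_F^2\le2\big(U(\hat\theta)-U(\theta)\big).$$
By (10), $|\hat\theta-\theta|\le Cn^{-1}\sup_\vartheta|\nabla U|$.

Condition on the history up to the last step $T$ before the plan begins. The positions are then fixed, and $y=\bar y+\xi$ with $\xi\sim\mathcal N(0,\Sigma(\theta)-Z)$. By the Markov property in time, $|\bar y|\le C\sup_p|m_T(p)|$, $Z\succeq0$, and $Z_{\alpha\alpha}\le sa^{2(t_\alpha-T)}$. In particular $\operatorname{tr}Z\le C$. For symmetric $A$ with $\|A\|\le C$,
$$y^\top Ay-\operatorname{tr}[A\Sigma(\theta)]=\big(\xi^\top A\xi-\mathbb E\,\xi^\top A\xi\big)+2\bar y^\top A\xi+\bar y^\top A\bar y-\operatorname{tr}(AZ).$$
The first term is a sum of at most $Nn$ independent centered chi-square variables with bounded weights, so its $L^4$ norm is $O(\sqrt n)$. The other terms have bounded $L^4$ norm by Lemma 1(c).

Take $A$ to be a first or second derivative of $\Sigma(\vartheta)$. Since $\Theta_j$ has dimension at most three, the Sobolev embedding $W^{1,4}\subset L^\infty$ yields
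$$\mathbb E\sup|\nabla U|^4\le C\int_{\Theta_j}\mathbb E\big(|\nabla U|^4+\|\nabla^2U\|^4\big)\,d\vartheta\le Cn^2.\qquad∎$$

**Lemma 4.** *With either budget, the estimate at the end of epoch $n$ of Algorithm 2 satisfies $\mathbb E_\theta|\hat\theta-\theta|^4\le C(E_n\log n)^{-2}$ for all $\theta\in\Theta$.*

*Proof.* The checkpoints are almost independent, and each probe has variance of order $1/\log n$. Work in one region and assume that $n$ is large.

At each checkpoint, define the quadruple $(y_0,y_1,y_2,y_3)$ that a probe would read, whether or not it takes place. Given the history up to the last step $T$ before the plan begins, these quadruples are jointly Gaussian. Their means are $O(a^\ell\sup|m_T|)$. Their covariance differs entrywise by $O(a^\ell)$ from that of independent stationary quadruples.

For Gaussians with covariance spectra in $[\sigma^2,C]$, the Kullback–Leibler divergence is at most $C$ times the squared distance of the means plus $C$ times the squared Frobenius distance of the covariances. Pinsker's inequality and Lemma 1(c) therefore bound the expected total variation distance by $Cna^\ell=O(n^{-2})$. Since $\Theta$ is bounded, we may treat the quadruples as independent and stationary.

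There are at least $cn^{9/10}$ checkpoints, and $\mathbb P(y_0\ge\tau)\ge cn^{-1/10}$. By a Chernoff bound, $E_n$ probes occur except with probability $O(n^{-2})$.

Gaussian regression gives $(y_1,y_2,y_3)=\varphi(\theta)y_0+\xi$, where $\xi$ is centered, independent of $y_0$, and has bounded covariance. Given all the $y_0$, the error $\hat\varphi-\varphi(\theta)$ is thus a centered Gaussian with covariance of norm at most $C/(E_n\tau^2)$.

Finally, $\varphi$ has a Lipschitz inverse on $\varphi(\Theta_j)$, because
$$a=\varphi_2/\varphi_1,\qquad s/(s+\sigma^2)=\varphi_1^2/\varphi_2,\qquad\kappa(\delta_0/\lambda)=\varphi_1\varphi_3/\varphi_2^2.$$
The claim follows from $|\varphi(\hat\theta)-\varphi(\theta)|\le2|\hat\varphi-\varphi(\theta)|$. ∎

### B. Regret Upper Bounds

Optimal plans can jump as $\theta$ varies, so an estimation error $\varepsilon$ can cost order $\varepsilon$ per step. On average over $\theta$ it costs only order $\varepsilon^2$, with no uniqueness or gap assumption.

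**Lemma 5.** *Suppose that $\hat\theta\in\Theta$ satisfies $\mathbb E_\theta|\hat\theta-\theta|^4\le\varepsilon^4$ for all $\theta\in\Theta$. Let $\hat u$ be an $n$-step plan that is optimal for $\hat\theta$. Then*
$$\sup_\theta\mathbb E_\theta\mathcal L(\hat u;\theta)\le Cn\varepsilon,\qquad\int_\Theta\mathbb E_\theta\mathcal L(\hat u;\theta)\,d\theta\le Cn\varepsilon^2.$$

*Proof.* By Lemma 1(a), the functions $J(u;\cdot)/n$ have uniformly bounded first and second derivatives on an enlarged box. The bound on first derivatives gives the first claim. For the second, we use the classical fact that a Lipschitz convex function has bounded total curvature.

Choose $A$ so that every $\phi_u(\theta)=J(u;\theta)/n+A|\theta|^2$ is convex. Then $W=\max_u\phi_u$ is convex and $C$-Lipschitz. Write $\hat\theta=\theta+z$. Since $\phi_{\hat u}\le W$ with equality at $\hat\theta$, convexity of $\phi_{\hat u}$ gives
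$$\mathcal L(\hat u;\theta)/n=W(\theta)-\phi_{\hat u}(\theta)\le W(\theta)-2W(\theta+z)+W(\theta+2z).$$
Subtract from $W$ a supporting affine function at $\theta$. This leaves the right side unchanged and makes $W$ nonnegative and zero at $\theta$. If $|z|_1\le r$, then $\theta+2z$ lies in the convex hull of the points $\theta\pm2re_i$, where $e_i$ are the coordinate vectors. Hence, for $r$ below a small constant $r_0$,
$$\mathcal L(\hat u;\theta)/n\le S_r(\theta):=\sum_i\big[W(\theta+2re_i)-2W(\theta)+W(\theta-2re_i)\big].$$

Integrate the $i$th term in the $i$th coordinate. It telescopes to two integrals, over intervals of length $2r$, of differences of size at most $Cr$. Thus $\int_\Theta S_r\le Cr^2$. For $r\ge r_0$, both statements hold with $S_r=Cr^2$, because $\mathcal L\le Cn$.

Put $r_l=2^l\varepsilon$. Markov's inequality gives $\mathbb P_\theta(|z|_1>r_{l-1})\le C16^{-l}$. Therefore
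$$\mathbb E_\theta\mathcal L(\hat u;\theta)\le Cn\sum_{l\ge0}16^{-l}S_{r_l}(\theta),$$
whose integral is at most $Cn\varepsilon^2$. ∎

*Proof of Theorem 1(a) and (b).* Let $\varepsilon_n^4$ bound the fourth moment of the error of the estimate used during epoch $n$. Lemmas 3 and 4, applied to the previous epoch, allow $\varepsilon_n=Cn^{-1/2}$ for Algorithm 1 and $\varepsilon_n=C(E_n\log n)^{-1/2}$ for Algorithm 2.

By Lemma 1(a), $|\hat f_k-m_k|\le C|\hat\theta-\theta|\,\Xi_k$. By Cauchy–Schwarz and Lemma 1(c), the map error in (2) is at most $Cn\varepsilon_n^2$ in epoch $n$.

By Lemma 2, each join and each probe costs at most $C$. The losses of the epochs add up to within $C$ per epoch. Since $\mathcal L\ge0$, stopping inside the last epoch increases the loss by at most $C$. Set $E_n=0$ for Algorithm 1. Lemma 5 now gives
$$R_K^{\max}\le C\sum_n(1+E_n+n\varepsilon_n),\qquad R_K^{\rm avg}\le C\sum_n(1+E_n+n\varepsilon_n^2),$$
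where $n$ ranges over the powers of two from $2$ to $2K$. Substituting $\varepsilon_n$ and (9) gives the four rates. ∎

### C. Regret Lower Bounds

Let $\delta_{j,k}$ be the diameter of the set of positions sampled in region $j$ at times $k-1$ and $k$. Define the *motion* of a $K$-step plan by
$$\mathcal M=\sum_{j}\sum_{k\le K}\delta_{j,k}^2 .$$

**Lemma 6.** *Let $\theta,\theta'$ differ only in their spatial lengthscales. For any policy, let $\mathrm{KL}_k$ be the divergence $\mathrm{KL}(\mathbb P_\theta\|\mathbb P_{\theta'})$ between the laws of the first $k$ steps. Then $\mathrm{KL}_k\le C|\theta-\theta'|^2k$. If $\kappa$ is smooth, then also*
$$\mathrm{KL}_K\le C|\theta-\theta'|^2\big(1+\log K\cdot\mathbb E_\theta\mathcal M\big).\tag{11}$$

*Proof.* Reveal the readings one at a time. Given the earlier ones, a reading at time $k$ is Gaussian with mean $w^\top y$ and variance $\sigma^2+P$. By the chain rule, the total divergence is at most $C$ times the expected sum of the squared differences of these means and variances. Lemma 1(a) and (c) give the first bound.

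For smooth $\kappa$, we have $|\partial_\lambda\kappa_\lambda(z)|\le C|z|$. Fix a region and put $d_k=\sum_{l\le k}\rho^{(k-l)/2}\delta_{j,l}$. Then $d_k\le C$ and $\sum_kd_k^2\le C\mathcal M$. Since the region is sampled at every step, samples taken up to time $k$ satisfy
$$|x_\alpha-x_\beta|\le\rho^{-(k-\min(t_\alpha,t_\beta))/2}d_k.$$
Also $|t_\alpha-t_\beta|+k-t_\beta\ge k-\min(t_\alpha,t_\beta)$. It follows that the $\alpha$th entries of $\partial_\lambda b$ and $(\partial_\lambda\Sigma)w$ are at most $Cd_k\rho^{(k-t_\alpha)/4}$ in absolute value. Now
$$\partial_\lambda w=\Sigma^{-1}\big(\partial_\lambda b-(\partial_\lambda\Sigma)w\big),\qquad\partial_\lambda P=-2w^\top\partial_\lambda b+w^\top(\partial_\lambda\Sigma)w.$$
So, after increasing $\rho$ in the definition of $\Xi_k$, a reading at time $k$ contributes at most $C|\theta-\theta'|^2\,\mathbb E_\theta[d_k^2(1+\Xi_k^2)]$.

By Lemma 1(c), for a large constant $A$ the event $\Xi_k^2>A\log K$ contributes $O(1/K)$ to this expectation. Summing over readings gives (11). ∎

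Now fix $s,a,\sigma,v$, and let $D$ be a unit half-disk. By Lemma 2 and Fekete's lemma, the optimal $n$-step value for $r$ robots confined to $D$ is $n\bar V_r(\lambda)+O(1)$, uniformly on compact sets of $\lambda$. Let $\psi=\bar V_2-\bar V_1$ be the value per step of a second robot. For smooth $\kappa$, choose $\lambda_0$ so that Theorem 3 applies with $r=1$ and $r=2$. Then $\bar V_r=\max_xh_r$ on $[\lambda_0,\infty)$.

The next lemma, proved in the Appendix, shows that the best decisions do depend on $\lambda$.

**Lemma 7.** *(a) There is a compact interval $I$ of positive length on which $\psi(\lambda')-\psi(\lambda)\ge c(\lambda'-\lambda)$ whenever $\lambda'\geq\lambda$. For smooth $\kappa$, it can be taken in $(\lambda_0,\infty)$.*

*(b) For smooth $\kappa$, there is a compact interval $I'\subset(\lambda_0,\infty)$ of positive length on which $|x_1(\lambda)-x_1(\lambda')|\ge c|\lambda-\lambda'|$.*

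*Proof of Theorem 1(c).* We use one environment in which the team must decide where a spare robot belongs, and another in which a single robot must decide where to stand. In both, we apply the Bretagnolle–Huber inequality [15, Theorem 14.2]: for any event $\mathcal A$,
$$\mathbb P(\mathcal A)+\mathbb Q(\mathcal A^c)\ge\tfrac12e^{-\mathrm{KL}(\mathbb P\|\mathbb Q)}.$$

*Environment A.* Split the unit disk into two half-disks. Take three robots and $\theta=(\lambda_1,\lambda_2)\in I^2$.

Cut a plan at the $S$ steps at which some robot changes region. In each of the resulting segments, one region has two robots and the other has one. Let $T_j$ be the total time for which region $j$ has two. By Lemma 2,
$$J(u;\theta)\le K\big(\bar V_1(\lambda_1)+\bar V_1(\lambda_2)\big)+T_1\psi(\lambda_1)+T_2\psi(\lambda_2)+C_0(S+1)-\mu S,$$
where $C_0$ is independent of $\mu$. For smooth $\kappa$, (7) lets us also subtract $c\sum_\alpha|x_\alpha-x_r(\lambda_j)|^2$ for each segment and region, where $r$ is the number of robots there. Take $\mu\ge C_0+1$.

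Keeping the spare robot in the region with the longer lengthscale gives
$$V_K(\theta)\ge K\big(\bar V_1(\lambda_1)+\bar V_1(\lambda_2)+\max_j\psi(\lambda_j)\big)-C.$$
Let $\Delta=|\lambda_1-\lambda_2|>0$, and let $T_{\rm wrong}$ be the time for which the other region has two robots. Lemma 7(a) gives
$$\mathcal L(u;\theta)\ge c\Delta T_{\rm wrong}-C.$$
For smooth $\kappa$, the motion $\mathcal M$ is at most $CS$ plus $C$ times the subtracted squared distances. Hence also
$$\mathcal L(u;\theta)\ge c\mathcal M-C.\tag{12}$$

Let $\theta'=(\lambda_2,\lambda_1)$. At each step, the allocation is wrong for exactly one of $\theta,\theta'$. Thus
$$R_K(\theta)+R_K(\theta')\ge c\Delta\sum_{k=1}^Ke^{-\mathrm{KL}_k}-C.\tag{13}$$

Insert $\mathrm{KL}_k\le C\Delta^2k$. Taking $\Delta=K^{-1/2}$ gives $R_K^{\max}\ge c\sqrt K$ for large $K$. Next,
$$\int_{I^2}\Delta e^{-C\Delta^2k}\,d\lambda_1d\lambda_2\ge c/k,$$
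so integrating (13) gives $R_K^{\rm avg}\ge c\log K$. These are the two rough rates.

For smooth $\kappa$, take $\Delta=(K\log K)^{-1/3}$. If $R_K(\theta)\le\Delta K$, then (11) and (12) give $\mathrm{KL}_K\le C$, and (13) is at least $c\Delta K-C$. In either case,
$$R_K^{\max}\ge c\Delta K=cK^{2/3}(\log K)^{-1/3}.$$

*Environment B.* Let $\kappa$ be smooth. Take one half-disk, one robot and $\lambda\in I'$. If $p_k$ is the robot's position at time $k$, Theorem 3 gives
$$\mathcal L(u;\lambda)\ge c\sum_{k=1}^K|p_k-x_1(\lambda)|^2-C.\tag{14}$$
In particular, (12) holds again. By Lemma 7(b), each position is at distance at least $c\Delta$ from at least one of $x_1(\lambda)$ and $x_1(\lambda+\Delta)$. Therefore
$$R_K(\lambda)+R_K(\lambda+\Delta)\ge c\Delta^2Ke^{-\mathrm{KL}_K}-C.\tag{15}$$

Take $\Delta=(K\log K)^{-1/4}$. If $R_K(\lambda)\le\Delta^2K$, then (11) and (12) give $\mathrm{KL}_K\le C$. In either case, the left side of (15) is at least $c\sqrt{K/\log K}$ for large $K$. Integrating over all $\lambda$ with $\lambda,\lambda+\Delta\in I'$ completes the proof. ∎

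## VII. Results & Discussion

### A. When a Calibration Phase Can Be Dropped

Theorem 1(a) applies to the kernel used in [1]. Under our assumptions, the rates $\sqrt K$ and $\log K$ then require no calibration phase. They also require no concurrent pairs of robots, since one robot per region is allowed. The reason appears in Lemma 3: distances within a region are bounded while time lags are not, and this separates spatial from temporal decay.

### B. When Exploration Must Be Adaptive

For smooth kernels, both of the simple architectures fall short.

**Corollary 1.** *Let $\kappa$ be smooth. In Environment B, the following hold for all large $K$.*

*(a) Algorithm 1, with (5) replaced by any estimator with values in $I'$, has $R_K^{\rm avg}\ge cK/\log^2K$.*

*(b) Suppose a policy follows a predetermined plan for a predetermined number $n_0$ of steps, and chooses all later positions from those readings alone. Then $R_K^{\rm avg}\ge c\sqrt K$.*

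*Proof.* (a) By (14), a plan that is optimal for any lengthscale in $I'$ has motion at most $C$. There are $O(\log K)$ epochs, so $\mathcal M\le C\log K$. Use (11) in (15) with $\Delta=1/\log K$, and integrate.

(b) By Lemma 7(b), the average of $|p-x_1(\lambda)|^2$ over $I'$ is at least $c$ for every fixed $p$. So (14) gives $R_K^{\rm avg}\ge cn_0-C$.

If $n_0\le K/2$, apply the argument for (15) to the last $K-n_0$ steps. Only $\mathrm{KL}_{n_0}\le C\Delta^2n_0$ enters. Taking $\Delta=|I'|/(2\sqrt{n_0+1})$ gives $R_K^{\rm avg}\ge cK/(n_0+1)-C$. The two bounds together prove the claim. ∎

Thus omitting exploration can make regret nearly linear. Freezing the spatial lengthscale after a fixed first phase loses at least a factor of order $\sqrt{\log K}$ against triggered probes.

## VIII. Conclusion, Limitations, and Future Work

For separable Gaussian fields on convex, continuously staffed regions, mean-square differentiability determines the regret rates that can be guaranteed when the lengthscales are unknown. Rough fields reveal their parameters to any optimal monitoring plan. Smooth fields can hide them, and probing after extreme readings recovers them at the optimal order of cost.

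The results are statistical. Both algorithms call an exact known-parameter planner $O(\log K)$ times, and we do not show that this planner is efficient. The constants are not optimized and may be large. The lower bounds concern particular environments, and three of them use a sufficiently large reassignment cost. We have not determined whether those three persist when $\mu=0$. Nonseparable fields, unknown partitions and regions that may be left unattended also remain to be treated.

## Appendix

### A. Proof of Lemma 1

(a) We use the conjugation argument of Combes and Thomas [16]. Let $\Omega=\operatorname{diag}(e^{zt_\alpha})$. There are at most $N$ samples per step, so the Schur test gives
$$\|\Omega\Sigma\Omega^{-1}-\Sigma\|\le2Ns\sum_{l\ge1}a^l(e^{|z|l}-1)\le\sigma^2/2$$
for small $|z|$. Since $\Sigma\succeq\sigma^2I$, we get $\|\Omega\Sigma^{-1}\Omega^{-1}\|\le2/\sigma^2$. Using both signs of $z$ shows that $\Sigma^{-1}$ is local, and hence so is $w$. No bound here depends on $\lambda$.

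The mixture representation shows that $r\kappa'(r)$ and $r^2\kappa''(r)$ are bounded. So the first two $\theta$-derivatives of $\Sigma$ and $b$ are local. Differentiating $w=\Sigma^{-1}b$ and $P=s-b^\top w$ gives the remaining claims.

(b) Let $\tilde w$ be $w$ with the deleted entries set to zero. Using $\tilde w$ in (1) raises the value by $(\tilde w-w)^\top\Sigma(\tilde w-w)\le C\rho^{l}$. Deleting samples cannot lower $P_k$.

(c) Reveal the readings one at a time, and let $\nu_\alpha$ be their standardized innovations. Each is $\mathcal N(0,1)$ under any policy. The coefficient of $\nu_\alpha$ in $m_k(p)$ is its covariance with $f(k,p)$ given the earlier readings.

The field $f(k,\cdot)$ equals $a^{k-t_\alpha}f(t_\alpha,\cdot)$ plus a field independent of everything up to time $t_\alpha$. So this coefficient is at most $\sqrt s\,a^{k-t_\alpha}$ in absolute value, and
$$\sup_p|m_k(p)|\le\sqrt s\sum_{t_\alpha\le k}a^{k-t_\alpha}|\nu_\alpha|.$$
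A constant multiple of the same sum bounds every reading at time $k$. The triangle inequality for the sub-Gaussian norm finishes the proof. ∎

### B. Proof of Lemma 2

If $v=\infty$, take $L=0$. Otherwise, keep one robot in each region and send it along a segment to a starting position of the second plan in that region. Send the remaining robots to the remaining starting positions through chains of intersecting regions. Such chains exist by connectedness. Each robot waits three steps before and after every change of region. This takes a bounded number of steps, which we pad to $L$.

Lemma 1(b) shows that the presence of $u$ changes a region's clarity at the $l$th step of $u'$ by at most $C\rho^l$. Summing gives the bound for each region. Adding the cost at the junction, at most $\mu N$, gives the bound for $J$.

Cutting an optimal plan gives $V_{n+n'}\le V_n+V_{n'}+C$. Joining two optimal plans and deleting the last $L$ steps gives $V_{n+n'}\ge V_n+V_{n'}-C$. The bound for $\mathcal L$ follows. ∎

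### C. Proof of Lemma 7

(a) As $\lambda\to\infty$, we have $b\to b^0$ and $\Sigma\to\Sigma^0$ in norm, uniformly over plans. Hence $\bar V_r\to|D|/(1+s-\zeta_r)$, and $\psi(\infty)>0$. As $\lambda\to0$,
$$\int_D(s-P_k)\,dp\le\sigma^{-2}\int_D|b|^2dp\to0$$
uniformly, so $\psi\to0$.

For smooth $\kappa$ and $\lambda\ge\lambda_0$, we also have
$$\psi(\lambda)\le h_2(x_2(\lambda);\lambda)-h_1(x_2(\lambda);\lambda)<\psi(\infty),$$
because $(1+s-\zeta_2z)^{-1}-(1+s-\zeta_1z)^{-1}$ is strictly increasing on $[0,1]$. So in all cases there are $\lambda<\lambda'$ in the required range with $\psi(\lambda)<\psi(\lambda')$.

As in Lemma 5, $\bar V_r+A\lambda^2$ is convex on any compact interval for a suitable $A$. Thus $\psi$ is absolutely continuous, and there is a point of $(\lambda,\lambda')$ where both $\bar V_r$ are differentiable and $\psi'>0$. The one-sided derivatives of a convex function are continuous at each point of differentiability. So $\psi'\ge c$ almost everywhere near this point.

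(b) By (6), as $\lambda\to\infty$, the function
$$\lambda^2\Big(\frac{|D|}{1+s-\zeta_1}-h_1(x;\lambda)\Big)$$
converges uniformly on $D$ to a positive multiple of $\int_D|p-x|^2dp$. Hence $x_1(\lambda)$ converges to the centroid. For large $\lambda$ it is an interior maximizer with nondegenerate Hessian, so it is $C^1$ in $\lambda$ by the implicit function theorem.

We show that $x_1(\lambda)$ never equals the centroid. It is then nonconstant for large $\lambda$, and a small interval on which one coordinate has nonzero derivative serves as $I'$.

Write $D=\{(t,y):|t|\le1,\ 0\le y\le g(t)\}$ with $g(t)=\sqrt{1-t^2}$. The centroid is $(0,z)$ with $z=4/(3\pi)$. We have $h_1(x;\lambda)=\int_D\phi(|p-x|^2)\,dp$, where
$$\phi(X)=\big(1+s-\zeta_1\kappa(\sqrt X/\lambda)^2\big)^{-1}.$$
This is an increasing convex function of the strictly convex function $\int e^{-\eta X/\lambda^2}dF$, so it is strictly convex. The vertical derivative of $h_1$ at the centroid is
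$$\int_{-1}^1\big[\phi(X)-\phi(Y)\big]\,dt,\qquad X=t^2+z^2,\quad Y=t^2+(g-z)^2.$$
Put $Y_0=1-3z^2>0$. The quantities $X-Y=g(2z-g)$ and $Y-Y_0=2z(2z-g)$ have the same sign for $|t|<1$. Strict convexity therefore gives, for almost every $t$,
$$\phi(X)-\phi(Y)>\phi'(Y)(X-Y)\ge\phi'(Y_0)(X-Y).$$
Since $\int_{-1}^1(X-Y)\,dt=\pi z-4/3=0$, the vertical derivative is strictly positive. So the centroid is not the maximizer. ∎
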